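\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\title{A FILTER SEQUENTIAL ADAPTIVE CUBIC REGULARISATION ALGORITHM WITH OPTIMAL
COMPLEXITY FOR EVERY MODULUS OF CONTINUITY OF THE HESSIANS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A filter sequential adaptive regularisation algorithm using cubics is studied for
nonlinear equality constrained optimization. It modifies a line search filter method of
Pei, Wang, Song, Gao and Zhu, for which the projected gradient is known to vanish along
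a subsequence when the reduced Hessians are positive semidefinite. We prove that it
vanishes along the whole sequence, with no sign condition on the Hessians. If the
Hessians have modulus of continuity $\omega$, a KKT residual of order
$\Delta\omega(\Delta)$ is reached within $O(\Delta^{-2}\omega(\Delta)^{-1})$
evaluations, rejected trials and feasibility restoration included. The algorithm is not
given $\omega$, and the bound is optimal among deterministic methods for every $\omega$.
It equals $O(\epsilon^{-(2+\nu)/(1+\nu)})$ for $\nu$-H\"older Hessians and
$O(\epsilon^{-2})$ for arbitrary bounded Hessian approximations. With exact Hessians,
approximate second-order points are obtained as well, and convergence to a nondegenerate
minimizer is superlinear without second-order corrections.
\end{abstract}

\section{Introduction}

Problems with nonlinear equality constraints arise throughout engineering, control and
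data analysis, and they are commonly solved by sequential quadratic programming (SQP).
The filter of Fletcher and Leyffer \cite{FL} globalizes SQP without a penalty parameter.
Its classical theory \cite{FGLTW,WB} shows that all limit points are feasible and that
one of them is stationary. Stationarity of all limit points was obtained for filter
methods of inexact restoration type in \cite{GKV,KOR}. Ulbrich \cite{Ulbrich} showed that
putting a Lagrangian value in the filter removes the Maratos effect. All of these results
are asymptotic.

Adaptive regularisation using cubics (ARC) \cite{NP,CGT11} has a quantitative theory. For
unconstrained problems with Lipschitz Hessian it needs $O(\epsilon^{-3/2})$ evaluations,
which is optimal \cite{CDHS}. Some variants adapt to an unknown H\"older exponent
\cite{GN,CGT19}. For equality constraints, complexity bounds are known for two-phase
methods \cite{CGT13,CRS} and for Fletcher's augmented Lagrangian \cite{GEB}. The best
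bounds that we know are due to Dimou and O'Neill \cite{DO}. Let $\epsilon_g$,
$\epsilon_H$ and $\epsilon_c$ be the tolerances on the gradient of the Lagrangian, the
reduced curvature and the constraints. Their bounds are
$O(\epsilon_g^{-2}+\epsilon_c^{-1})$ with first derivatives and
$O(\epsilon_g^{-3/2}+\epsilon_H^{-3}+\epsilon_c^{-1})$ with Lipschitz Hessians. Their
method uses an $\ell_1$ penalty function and second-order corrections, and it converges
locally quadratically. Another $O(\epsilon^{-3/2})$ bound, again with a penalty function
and Lipschitz Hessians, is given in \cite{ASODA}.

Pei, Wang, Song, Gao and Zhu \cite{Pei} combined ARC with a line search filter in an
algorithm called LsFSARC. They prove that the constraint violation tends to zero and that
the projected gradients satisfy $\liminf_k\|P_kg_k\|=0$. Their hypotheses include positive
semidefinite reduced Hessians, compatible normal steps near the feasible set, and
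successful restoration. They leave complexity and local convergence open.

In this paper we modify LsFSARC and strengthen this theorem in three ways.
\begin{itemize}
\item We prove $\lim_k\|P_kg_k\|=0$ under a full rank condition, without the three
hypotheses just listed (Theorem \ref{thm:global}).
\item We prove an evaluation bound that is optimal simultaneously for all moduli of
continuity of the Hessians (Theorem \ref{thm:complexity} and Proposition
\ref{prop:lower}). For $\nu$-H\"older Hessians it leads to
\[
O\big(\epsilon_g^{-(2+\nu)/(1+\nu)}+\epsilon_H^{-(2+\nu)/\nu}
+\log\log(1/\epsilon_c)\big)
\]
evaluations (Corollary \ref{cor:holder}). The cases $\nu=0$ and $\nu=1$ improve the two
bounds of \cite{DO}.
\item We prove that full steps are eventually accepted near a nondegenerate minimizer
(Theorem \ref{thm:local}).
\end{itemize}
We know of no earlier complexity bound of optimal order for a filter method. Nor do we
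know of an SQP-type method, with any globalization, that adapts optimally to unknown
smoothness of the Hessians.

The proofs rest on one observation. A filter can receive only $O(1/h)$ entries whose
constraint violation is about $h$. If the filter is built on the Lagrangian, as in
\cite{Pei}, each such entry need raise the Lagrangian by only $O(h^{3/2})$. These
increases are summable, so the Lagrangian can be treated as a descent function.

Section \ref{sec:alg} describes the algorithm. Global convergence is proved in Section
\ref{sec:global}, complexity in Section \ref{sec:complexity} and local convergence in
Section \ref{sec:local}. Section \ref{sec:conclusion} discusses the scope of the results.

\medskip\noindent\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm or the induced norm
of a linear or multilinear map. The letter $C$ stands for positive constants that depend
only on the constants in Assumptions A below and on the parameters of the algorithm. They
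do not depend on the iteration, the dimensions or the modulus $\omega$. We write
$a\lesssim b$, $b\gtrsim a$ or $a=O(b)$ for $a\le Cb$.

\section{Filter sequential ARC algorithm}\label{sec:alg}

Consider
\begin{equation}\label{problem}
\underset{x\in\R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ c(x)=0,
\end{equation}
where $f:\R^n\to\R$, $c:\R^n\to\R^m$ and $m\le n$. Let $g=\nabla f$, let $A$ be the
Jacobian of $c$, and let $h=\|c\|$. Where $A$ has full row rank, put
$A^+=A^T(AA^T)^{-1}$ and
\[
P=I-A^+A,\qquad \lambda=(A^+)^Tg,\qquad \ell=f-\lambda^Tc,\qquad
\chi=\|Pg\|=\|g-A^T\lambda\|.
\]
The KKT conditions read $\chi=h=0$. When second derivatives exist, define
\[
W=\nabla^2f-\sum_{i=1}^m\lambda_i\nabla^2c_i,\qquad
\xi=\min\{r\ge0: PWP+rI\succeq0\}.
\]
Second-order KKT points are those with $\chi=h=\xi=0$. From now on a subscript $k$
denotes the value at the iterate $x_k$. The symmetric matrix $H_k$ is $W(x_k)$ or an
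approximation. When approximations are used we seek first-order points only, and we set
$\xi\equiv0$.

We use composite steps \cite{Conn}. The normal step is $n_k=-A_k^+c(x_k)$. For a weight
$\sigma>0$, let $s_k(\sigma)$ be a global minimizer, over the null space of $A_k$, of
\[
m_k(t;\sigma)=b_k^Tt+\tfrac12t^TH_kt+\tfrac13\sigma\|t\|^3,\qquad
b_k=P_k(g_k+H_kn_k).
\]
The tangential step $t_k(\sigma)$ is shortened by doubling $\sigma$. One of the following
two rules is used throughout the run:
\[
\text{(L)}\quad t_k(\sigma)=\frac{\sigma_k}{\sigma}\,s_k(\sigma_k),
\qquad\qquad
\text{(C)}\quad t_k(\sigma)=s_k(\sigma).
\]
Rule (L) is a backtracking line search. Like LsFSARC, it solves one subproblem per
iteration. Rule (C) searches along a curve. In both cases we write
\[
t=t_k(\sigma),\qquad \delta=\|t\|,\qquad y=x_k+n_k+t,\qquad q=-m_k(t;\sigma).
\]

The switching condition is
\begin{equation}\label{switch}
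q>\kappa_hh_k^{3/2}.
\end{equation}
It can be checked without evaluating anything at $y$. When it holds, we require
\begin{equation}\label{test}
h(y)\le h_{\max},\qquad \ell(y)\le\ell_k-\mu q,\qquad
\text{and, under rule (C) only,}\quad \delta\,\chi(y)\le7q.
\end{equation}
The last inequality costs nothing, since $\ell(y)$ already needs $g(y)$ and $A(y)$. Tests
on the gradient at the trial point come from unconstrained methods \cite{GN,CGT19}, and
the product $\delta\chi(y)$ is modelled on \cite{HH}.

The filter $\cF_k$ is a set of earlier iteration indices, with the margins of
\cite{FGLTW,WB}. A point $z$ is \emph{acceptable} to $\cF_k$ if $h(z)\le h_{\max}$ and
\begin{equation}\label{filter}
h(z)\le(1-\gamma_h)h_j\quad\text{or}\quad\ell(z)\le\ell_j-\gamma_\ell h_j
\qquad\text{for every }j\in\cF_k.
\end{equation}
The functions $\ell$ and $\chi$ are never needed where $h>h_{\max}$.

Feasibility is restored by the damped Gauss--Newton iteration
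\begin{equation}\label{GN}
z_{i+1}=z_i-\alpha_iA(z_i)^+c(z_i),
\end{equation}
where $\alpha_i$ is the first of $1,\frac12,\frac14,\dots$ for which
$h(z_{i+1})\le(1-\alpha_i/2)h(z_i)$.

\medskip\noindent\textbf{Algorithm 2.1.}
\begin{description}
\item[Step 0.] Choose $x_0$, $h_{\max}>h(x_0)$, $\mu,\gamma_h,\gamma_\ell\in(0,1)$,
$\kappa_h>0$ and $0<\sigma_{\min}\le\sigma_{\max}$. Set $\sigma_0=\sigma_{\min}$,
$\cF_0=\emptyset$ and $k=0$.
\item[Step 1.] Stop if $h_k=\chi_k=\xi_k=0$. Otherwise set $\sigma=\sigma_k$. Under rule
(C), halve $\sigma$ for as long as $\sigma>\sigma_{\min}$ and \eqref{switch} fails.
\item[Step 2.] Evaluate the problem functions at $y=x_k+n_k+t_k(\sigma)$. If
\eqref{switch} fails, go to Step 4.
\item[Step 3.] If \eqref{test} holds and $y$ is acceptable to $\cF_k$, set $x_{k+1}=y$
and $\cF_{k+1}=\cF_k$, and go to Step 6. Otherwise double $\sigma$ and return to Step 2.
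\item[Step 4.] Set $\cF_{k+1}=\cF_k\cup\{k\}$. If $y$ is acceptable to $\cF_{k+1}$ and
$\ell(y)\le\ell_k+\kappa_hh_k^{3/2}$, set $x_{k+1}=y$ and go to Step 6.
\item[Step 5.] Run \eqref{GN} from $z_0=x_k$. Let $x_{k+1}$ be the first $z_i$, $i\ge1$,
that is acceptable to $\cF_{k+1}$.
\item[Step 6.] Under rule (L), choose any $\sigma_{k+1}\in[\sigma_{\min},\sigma_{\max}]$.
Under rule (C), set $\sigma_{k+1}=\max\{\sigma_{\min},\sigma_k/2,\sigma/2\}$. Increase
$k$ by one and go to Step 1.
\end{description}

Under rule (C) every weight has the form $2^i\sigma_{\min}$ with $i\ge0$, and
$\sigma_{\max}$ plays no role. Under rule (L) one may use the update of \cite{Pei},
truncated to $[\sigma_{\min},\sigma_{\max}]$.

The normal step, the projection and the filter on $(h,\ell)$ are those of LsFSARC. The
main changes are that the normal step is not shortened, the term $H_kn_k$ is kept in the
model, the switching condition is \eqref{switch}, and Steps 4 and 5 limit the growth of
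$\ell$. The compatibility test, the minimum step size and the derivative of $\lambda$ are
no longer needed.

A pass through Step 2 is called a \emph{trial}. A trial rejected in Step 3 is
\emph{inaccurate} if it violates \eqref{test}, and \emph{blocked} otherwise. Both kinds
satisfy \eqref{switch}. The values of $\sigma,\delta,q$ at the last trial of iteration
$k$ are written $\bar\sigma_k,\bar\delta_k,\bar q_k$. The set of iterations that reach
Step 4 is $\cA$. Thus $k\in\cA$ if and only if $\bar q_k\le\kappa_hh_k^{3/2}$.

\section{Global convergence}\label{sec:global}

A \emph{modulus} is a continuous nondecreasing function
$\omega:[0,\infty)\to[0,\infty)$ such that $\omega(1)=1$ and $\omega(r)/r$ is
nonincreasing. Examples are $r^\nu$ with $0<\nu\le1$, the function $\max\{\zeta,r\}$ with
$0<\zeta\le1$, and the constant $1$. Every modulus satisfies
\[
\min\{1,r\}\le\omega(r)\le\max\{1,r\},\qquad
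\omega(ar)\le a\,\omega(r)\quad(a\ge1).
\]
These inequalities will be used without comment.

\medskip\noindent\textit{Assumptions} A.
\begin{description}
\item[(A1)] All points at which the problem functions are evaluated lie in an open convex
set $X$. On $X$, the functions $f$ and $c$ are differentiable, $f$, $g$ and $A$ are
bounded, and $g$ and $A$ are Lipschitz continuous.
\item[(A2)] At each such point with $h\le h_{\max}$, the smallest singular value of $A$
is at least $M_A>0$.
\item[(A3)] $\|H_k\|\le M_H$ for all $k$.
\item[(A4)] $\omega$ is a modulus. Either $\omega\equiv1$, or $f$ and $c$ are twice
continuously differentiable on $X$ and, for all $x,z\in X$ and all $k$,
\[
\|\nabla^2f(x)-\nabla^2f(z)\|+\|\nabla^2c(x)-\nabla^2c(z)\|\le L\,\omega(\|x-z\|),
\qquad \|H_k-W(x_k)\|\le L\,\omega(0).
\]
\end{description}
Assumption (A4) is void for $\omega\equiv1$, which corresponds to the smoothness assumed
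in \cite{Pei}. The case $\omega(0)=0$ is that of exact Hessians. If $\omega(0)>0$, the
convention $\xi\equiv0$ is in force.

Let $X_0$ be the set of points of $X$ at which $h\le h_{\max}$ and the smallest singular
value of $A$ is at least $M_A$. The identity $U^{-1}-V^{-1}=U^{-1}(V-U)V^{-1}$, applied
to $AA^T$, shows that $A^+$, $P$, $\lambda$ and $\chi$ are bounded and Lipschitz on
$X_0$. Hence $\ell$ is bounded on $X_0$, and
$|\xi(x)-\xi(z)|\lesssim\omega(\|x-z\|)$ there. For $x_k\in X_0$ we also have
\begin{equation}\label{basic}
\|n_k\|\lesssim h_k,\qquad \big|\|b_k\|-\chi_k\big|\lesssim h_k,\qquad\|b_k\|\lesssim1.
\end{equation}

\subsection{Preliminary results}

In this subsection we assume that $x_k$ is acceptable to $\cF_k$ and that $h_j>0$ for all
$j\in\cF_k$. This is true for $k=0$, and Lemma \ref{lem:defined} shows that it persists.
We begin with the tangential step.

\begin{lemma}\label{lem:step}
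Suppose that Assumptions A hold. Every trial satisfies
\begin{gather}
\sigma\delta^3\le6q,\qquad \tfrac12t^TH_kt\le q\lesssim\delta\lesssim\sigma^{-1/2},
\label{step1}\\
\xi_k\le\sigma\delta,\qquad\|b_k\|\lesssim\sigma\delta,\qquad
\delta\|b_k\|^2\lesssim q,\label{step2}\\
\|t_k(2\sigma)\|\ge\delta/2.\label{step3}
\end{gather}
If $t=s_k(\sigma)$, then $\|b_k+P_kH_kt\|=\sigma\delta^2$.
\end{lemma}

\begin{proof}
Let first $t=s_k(\sigma)$. By the characterization of global minimizers of cubic models
\cite[Theorem 3.1]{CGT11},
\begin{equation}\label{opt}
B:=P_kH_kP_k+\sigma\delta I\succeq0,\qquad Bt=-b_k.
\end{equation}
This gives the last assertion, the bound $\xi_k\le\sigma\delta$, and
$q=\frac12t^TBt+\frac16\sigma\delta^3$. From
$\sigma\delta^2\le\|b_k\|+M_H\delta$ and $\sigma\ge\sigma_{\min}$ we get
$\sigma\delta^2\lesssim1$. Then $q\le\|b_k\|\delta+\frac12M_H\delta^2\lesssim\delta$,
which completes \eqref{step1}. Since $\|B\|\le M_H+\sigma\delta$, we have
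$\|B\|\lesssim\sigma$ and $\delta\|B\|\lesssim1$. The inequalities
$\|b_k\|\le\|B\|\delta$ and $\|b_k\|^2\le\|B\|\,t^TBt$ complete \eqref{step2}.

Under rule (L), write $s=s_k(\sigma_k)$ and $\alpha=\sigma_k/\sigma\le1$, and let $B$ be
the matrix in \eqref{opt} that belongs to $s$. Then
\[
\sigma\delta=\sigma_k\|s\|\lesssim1,\qquad
q=\big(\alpha-\tfrac12\alpha^2\big)s^TBs+\tfrac16\sigma\delta^3.
\]
As $\alpha-\alpha^2/2\ge\alpha/2\ge\alpha^2/2$, the bounds for $s$ yield \eqref{step1}
and \eqref{step2} for $t=\alpha s$. Inequality \eqref{step3} holds with equality.

It remains to prove \eqref{step3} under rule (C). Let $t'=s_k(2\sigma)$, with matrix $B'$
in \eqref{opt}, and suppose that $2\sigma\|t'\|<\sigma\delta$. Then $B$ is $B'\succeq0$
plus a positive multiple of $I$. Hence $\delta=\|B^{-1}B't'\|\le\|t'\|<\delta/2$, which
is impossible.
\end{proof}

The next lemma compares the problem with its model. Its point is that the normal step
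contributes only $O(h_k^2)$ to the change in $\ell$.

\begin{lemma}\label{lem:taylor}
Suppose that Assumptions A hold. Every trial satisfies
\begin{equation}\label{hy}
h(y)\lesssim h_k^2+\delta^2.
\end{equation}
If $h(y)\le h_{\max}$, then with $\rho=h_k+\delta$,
\begin{align}
\ell(y)-\ell_k&\le-q+C\big(h_k^2+\delta^2\omega(\delta)\big),\label{ly}\\
\chi(y)&\le\|b_k+P_kH_kt\|+C\rho\,\omega(\rho),\label{chiy}\\
\xi(y)&\le\sigma\delta+C\omega(\rho).\label{xiy}
\end{align}
\end{lemma}

\begin{proof}
Let $d=n_k+t$, so that $\|d\|\lesssim\rho\lesssim1$. Since $c(x_k)+A_kd=0$, (A1) gives
\eqref{hy}. Now let $h(y)\le h_{\max}$, so that $y\in X_0$. Put
$\Lambda(z)=f(z)-\lambda_k^Tc(z)$. Then $\Lambda(x_k)=\ell_k$,
$\nabla\Lambda(x_k)=P_kg_k$ and
\begin{equation}\label{gradL}
\|\nabla\Lambda(x_k+\theta d)-P_kg_k-\theta H_kd\|\lesssim\rho\,\omega(\rho)
\qquad(0\le\theta\le1).
\end{equation}
This follows from (A1) and (A3) if $\omega\equiv1$, and otherwise from (A4) and
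$\nabla^2\Lambda(x_k)=W(x_k)$. Moreover,
\begin{gather*}
(P_kg_k)^Td+\tfrac12d^TH_kd=b_k^Tt+\tfrac12t^TH_kt+\tfrac12n_k^TH_kn_k\le-q+Ch_k^2,\\
|\ell(y)-\Lambda(y)|\le\|\lambda(y)-\lambda_k\|\,h(y)\lesssim\rho^3
\lesssim\rho^2\omega(\rho).
\end{gather*}
Because $\rho\le2\max\{h_k,\delta\}$, we have
\begin{equation}\label{rho}
\rho^2\omega(\rho)\lesssim h_k^2+\delta^2\omega(\delta).
\end{equation}
Integrating \eqref{gradL} along $d$ now gives \eqref{ly}.

Next, $\chi(y)=\|P(y)\nabla\Lambda(y)\|$ and
\[
P_kg_k+H_kd=(b_k+P_kH_kt)+(I-P_k)H_kd.
\]
Since $\|P(y)(I-P_k)\|\le\|P(y)-P_k\|\lesssim\rho$, \eqref{gradL} gives \eqref{chiy}.
Finally, \eqref{xiy} follows from $\xi(y)\le\xi_k+C\omega(\|d\|)$ and \eqref{step2}.
\end{proof}

\begin{lemma}\label{lem:GN}
Suppose that Assumptions A hold and that \eqref{GN} is started at $z_0\in X_0$. Each step
takes $O(1)$ evaluations. There are constants $\theta<1$ and $i_0$ such that, for all $i$,
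\begin{gather}
h(z_{i+1})\le\min\{\theta h(z_i),\,Ch(z_i)^2\},\qquad
h(z_i)\le2^{\,1-2^{i-i_0}}h(z_0),\label{GN1}\\
\|z_i-z_0\|\lesssim h(z_0),\qquad|\ell(z_i)-\ell(z_0)|\lesssim h(z_0)^2.\label{GN2}
\end{gather}
\end{lemma}

\begin{proof}
Step size $\alpha$ produces a violation of at most
$(1-\alpha)h(z_i)+C\alpha^2h(z_i)^2$. So $\alpha$ is accepted whenever
$C\alpha h(z_i)\le\frac12$. Hence $\alpha_i\gtrsim1$, and $\alpha_i=1$ unless
$h(z_i)\gtrsim1$. This proves the evaluation count and the first part of \eqref{GN1}.
With the constant $C$ of that part, $Ch(z_{i_0})\le\frac12$ for some $i_0=O(1)$. Repeated
squaring gives the second part for $i\ge i_0$, and it is trivial for $i<i_0$.

The step $z_{i+1}-z_i$ has length $O(h(z_i))$. It is orthogonal to $P(z_i)g(z_i)$, which
is the gradient of $f-\lambda(z_i)^Tc$ at $z_i$. That function therefore changes by
$O(h(z_i)^2)$ along the step. Also
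$|(\lambda(z_{i+1})-\lambda(z_i))^Tc(z_{i+1})|\lesssim h(z_i)^2$. Summing geometric
series proves \eqref{GN2}.
\end{proof}

We now determine when a trial with a large weight can be rejected.

\begin{lemma}\label{lem:reject}
Suppose that Assumptions A hold. There are constants $\sigma_*\ge\sigma_{\max}$ and $C_0$
such that the following holds for every trial with $\sigma\ge\sigma_*$.
\begin{itemize}
\item[(i)] If it is inaccurate, then $\sigma\delta\le C_0\,\omega(\delta)$,
$h_k\lesssim\delta$ and $\|b_k\|^2\lesssim\delta$.
\item[(ii)] If it is blocked, there is $j\in\cF_k$ with $h_k\le h_j\lesssim\delta^2$. The
next trial has predicted decrease $q'\gtrsim\sigma h_j^{3/2}$ and satisfies
\eqref{switch}.
\end{itemize}
\end{lemma}

\begin{proof}
A rejected trial satisfies \eqref{switch}. By \eqref{step1}, $\delta>0$ and
$h_k\lesssim q^{2/3}\lesssim\sigma^{-1/3}$. For $\sigma_*$ large, \eqref{hy} therefore
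gives
\begin{equation}\label{half}
h(y)\le\tfrac12h_k+C\delta^2\le h_{\max}.
\end{equation}

(i) Whatever its weight, an inaccurate trial with $h(y)\le h_{\max}$ satisfies
\begin{equation}\label{inacc}
q\lesssim h_k^2+\delta^2\omega(\delta).
\end{equation}
If the second test in \eqref{test} fails, this follows from \eqref{ly}. If the third
fails, then $t=s_k(\sigma)$, and \eqref{chiy} gives
$7q<\sigma\delta^3+C\rho^2\omega(\rho)$. Then \eqref{inacc} follows from \eqref{step1}
and \eqref{rho}.

By \eqref{switch}, $h_k^2\le h_k^{1/2}q/\kappa_h$. For $\sigma_*$ large this term can be
absorbed on the left of \eqref{inacc}, so $q\lesssim\delta^2\omega(\delta)\lesssim\delta^2$.
The three claims follow from $\sigma\delta^3\le6q$, $h_k\lesssim q^{2/3}$ and
$\delta\|b_k\|^2\lesssim q$.

(ii) The point $y$ violates \eqref{filter} for some $j\in\cF_k$. Then
$\ell_k\ge\ell(y)>\ell_j-\gamma_\ell h_j$. As $x_k$ is acceptable, we must have
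$h_k\le(1-\gamma_h)h_j$. By \eqref{half},
\[
(1-\gamma_h)h_j<h(y)\le\tfrac12(1-\gamma_h)h_j+C\delta^2,
\]
so $h_j\lesssim\delta^2$. By \eqref{step1} and \eqref{step3},
$q'\ge\frac16(2\sigma)(\delta/2)^3\gtrsim\sigma h_j^{3/2}$. The implied constant does not
change when $\sigma_*$ is enlarged. Hence
$q'>\kappa_hh_j^{3/2}\ge\kappa_hh_k^{3/2}$ for $\sigma_*$ large.
\end{proof}

\begin{lemma}\label{lem:defined}
Suppose that Assumptions A hold and that the algorithm does not stop at $x_k$. Then
iteration $k$ is finite, $x_{k+1}$ is acceptable to $\cF_{k+1}$, and $h_k>0$ if
$k\in\cA$.

Suppose further that $S\ge\sigma_*$ bounds the weights of the inaccurate trials of this
iteration and that $\bar\sigma_k>2S$. Then $k\notin\cA$, and one of the following holds:
\begin{itemize}
\item[(a)] $\bar q_k\gtrsim\bar\sigma_kh_j^{3/2}$ for some $j\in\cF_k$;
\item[(b)] rule (C) is used, $\bar\sigma_k\le\sigma_k$ and $\sigma_{k+1}=\sigma_k/2$.
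\end{itemize}
\end{lemma}

\begin{proof}
If $h_k>0$, then \eqref{switch} fails for large $\sigma$ by \eqref{step1}, so there are
finitely many trials. If $h_k=0$, then $\|b_k\|+\xi_k=\chi_k+\xi_k>0$. By \eqref{step2}
and \eqref{step1} every trial has $q>0$, so Step 4 is not reached. If there were
infinitely many trials, $\delta$ would tend to zero. Lemma \ref{lem:reject}(ii) would
exclude blocked trials for large $\sigma$, and Lemma \ref{lem:reject}(i) with
\eqref{step2} would give $b_k=0$ and $\xi_k=0$, a contradiction. (Recall that
$\xi\equiv0$ unless $\omega(0)=0$.) Step 5 is finite because $h(z_i)\to0$ and all filter
entries have positive violation. The new iterate is acceptable by construction.

Now let $\bar\sigma_k>2S$. If there are at least two trials, the one before the last has
weight above $S$ and so is blocked. Lemma \ref{lem:reject}(ii) gives (a) and
$k\notin\cA$. If there is a single trial, its weight exceeds $\sigma_{\max}$, so rule (C)
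is used. By Step 1 this trial satisfies \eqref{switch}, and Steps 1 and 6 give (b).
\end{proof}

\subsection{Feasibility}

The following lemma is a quantitative form of the classical area argument for filters
\cite{FGLTW}. A similar count by strips is used for mixed-integer linear programming in
\cite{Dimou}.

\begin{lemma}\label{lem:count}
Suppose that Assumptions A hold. Then, for every $\eta>0$,
\[
\sum_{j\in\cA}h_j^{3/2}\lesssim1,\qquad
\sum_{j\in\cA,\ h_j\ge\eta}(h_j/\eta)^{1/2}\lesssim\frac1\eta.
\]
\end{lemma}

\begin{proof}
Let $a_i=(1-\gamma_h)^ih_{\max}$ and $I_i=\{j\in\cA:a_{i+1}<h_j\le a_i\}$ for $i\ge0$.
If $j<k$ both lie in $I_i$, then $h_k>(1-\gamma_h)h_j$. Since $j\in\cF_k$,
\eqref{filter} gives $\ell_k\le\ell_j-\gamma_\ell a_{i+1}$. As $\ell$ is bounded on
$X_0$, the set $I_i$ has $O(1/a_i)$ elements. The two sums are thus bounded by constant
multiples of $\sum_ia_i^{1/2}$ and $\eta^{-1/2}\sum_{a_i\ge\eta}a_i^{-1/2}$. Both are
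geometric.
\end{proof}

\begin{theorem}\label{thm:sum}
Suppose that Assumptions A hold. Then
\begin{equation}\label{sum}
\sum_k\big(\bar q_k+h_k^{3/2}\big)\lesssim1.
\end{equation}
If the algorithm does not stop, then $h_k$, $\bar\delta_k$ and $\|x_{k+1}-x_k\|$ tend to
zero.
\end{theorem}

\begin{proof}
For $k\in\cA$, Step 4 or \eqref{GN2} gives $\ell_{k+1}-\ell_k\le Ch_k^{3/2}$. For
$k\notin\cA$ we have $\ell_{k+1}-\ell_k\le-\mu\bar q_k$. Since $\ell_k$ is bounded, Lemma
\ref{lem:count} yields $\sum_{k\notin\cA}\bar q_k\lesssim1$. Now \eqref{sum} follows,
because $\bar q_k\le\kappa_hh_k^{3/2}$ on $\cA$ and $\kappa_hh_k^{3/2}<\bar q_k$ outside
$\cA$. By Lemmas \ref{lem:taylor} and \ref{lem:GN}, every iteration satisfies
\begin{equation}\label{move}
\|x_{k+1}-x_k\|\lesssim h_k+\bar\delta_k,\qquad h_{k+1}\lesssim h_k^2+\bar\delta_k^2.
\end{equation}
Together with $\sigma_{\min}\bar\delta_k^3\le6\bar q_k$, this proves the last statement.
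\end{proof}

\subsection{Optimality}

\begin{lemma}\label{lem:liminf}
Suppose that Assumptions A hold and that the algorithm does not stop. Then
$\liminf_k(\chi_k+\xi_k)=0$.
\end{lemma}

\begin{proof}
Otherwise, by \eqref{basic} and $h_k\to0$, there is $\epsilon>0$ with
$\|b_k\|+\xi_k\ge\epsilon$ for all large $k$. By \eqref{step2} and $\bar\delta_k\to0$, we
have $\bar\sigma_k\to\infty$.

An inaccurate trial with $\sigma\ge\sigma_*$ has $\|b_k\|^2\lesssim\delta$,
$\xi_k\le C_0\omega(\delta)$ and $\delta\lesssim\sigma^{-1/2}$. Since $\xi\equiv0$ unless
$\omega(0)=0$, the weights of inaccurate trials are bounded by some $S\ge\sigma_*$ for
all large $k$. Lemma \ref{lem:defined} shows that $k\notin\cA$ for large $k$, so the
filter is eventually constant. Alternative (a) is then impossible for large $k$, because
$\bar q_k\to0$. Hence $\sigma_{k+1}=\sigma_k/2$ for all large $k$, which contradicts
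$\sigma_k\ge\sigma_{\min}$.
\end{proof}

We pass to the whole sequence by the path length argument known from trust-region methods
\cite[Section 6.4]{Conn}. It is \eqref{sum} that makes this argument available here.

\begin{theorem}\label{thm:global}
Suppose that Assumptions A hold, with either rule and any modulus, including
$\omega\equiv1$. Then Algorithm 2.1 either stops at a point with $h=\chi=\xi=0$, or
\[
\lim_{k\to\infty}\|c(x_k)\|=0,\qquad\lim_{k\to\infty}\|P_kg_k\|=0,\qquad
\liminf_{k\to\infty}\xi_k=0.
\]
\end{theorem}

\begin{proof}
Only the second limit remains to be proved. Suppose that $\chi_k\ge2\epsilon>0$ for
infinitely many $k$. Take such a $k$, large, and let $k'>k$ be the first index with
$\chi_{k'}<\epsilon$. It exists by Lemma \ref{lem:liminf}.

For $k\le i<k'$ we have $\|b_i\|\ge\epsilon/2$, so
$\bar\delta_i\lesssim\epsilon^{-2}\bar q_i$ by \eqref{step2}. By \eqref{move},
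$h_{i+1}\le\frac12h_i+C\bar\delta_i$ for large $i$. Therefore
$\sum_{i=k}^{k'-1}h_i\le2h_k+2C\sum_{i=k}^{k'-1}\bar\delta_i$. Using \eqref{move} again
and the Lipschitz continuity of $\chi$ on $X_0$,
\[
\epsilon\le\chi_k-\chi_{k'}\lesssim\|x_{k'}-x_k\|
\lesssim h_k+\epsilon^{-2}\sum_{i\ge k}\bar q_i.
\]
By \eqref{sum} the right side tends to zero, a contradiction.
\end{proof}

\section{Worst-case complexity}\label{sec:complexity}

One \emph{evaluation} means computing $f$, $c$ and the required derivatives at one point.
Throughout this section Assumptions A hold, and
\begin{equation}\label{setting}
\text{either rule (C) is used, or rule (L) is used and }\omega(r)=r.
\end{equation}

By Lemmas \ref{lem:step} and \ref{lem:taylor} there are constants $\Delta_0\in(0,1]$ and
$M\ge1$ with the following property. If $0<\Delta\le\Delta_0$ and a trial satisfies
\begin{equation}\label{small}
t=s_k(\sigma),\qquad h_k+\delta\le\Delta,\qquad\sigma\delta\le C_0\,\omega(\Delta),
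\end{equation}
then
\begin{equation}\label{critical}
h(y)\le h_{\max},\qquad\chi(y)+h(y)\le M\Delta\,\omega(\Delta),\qquad
\xi(y)\le M\omega(\Delta).
\end{equation}
We call a point $y$ that satisfies \eqref{critical} \emph{$\Delta$-critical}.

Fix $\Delta\in(0,\Delta_0]$ and write $w=\omega(\Delta)\in[\Delta,1]$. Let $K$ be any
integer such that iterations $0,\dots,K-1$ are completed and none of their trial points
is $\Delta$-critical. We first show that the filter cannot become too narrow during these
iterations.

\begin{lemma}\label{lem:scale}
There is a constant $C_1\ge\sigma_*$ such that, with $S=C_1w/\Delta$:
\begin{itemize}
\item[(i)] every inaccurate trial whose point is not $\Delta$-critical has $\sigma\le S$;
\item[(ii)] if $k<K$ and $\bar\sigma_k\le2S$, then $h_k+\bar\delta_k\gtrsim\Delta$;
\item[(iii)] if $k<K$ and $k\in\cA$, then $\bar\sigma_k\le2S$ and $h_k\gtrsim\Delta^2$.
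\end{itemize}
\end{lemma}

\begin{proof}
(i) We may assume $\sigma\ge\sigma_*$, so that $\sigma\delta\le C_0\omega(\delta)$ and
$h_k\lesssim\delta$. If $\omega(r)=r$, this gives $\sigma\le C_0$ at once. Otherwise rule
(C) is used, and one of the two inequalities in \eqref{small} fails. Failure of the first
gives $\delta\gtrsim\Delta$. Failure of the second gives $\omega(\delta)>\omega(\Delta)$,
so $\delta>\Delta$. In both cases
$\sigma\le C_0\omega(\delta)/\delta\lesssim w/\Delta$.

(ii) Consider a trial of iteration $k$ with $t=s_k(\sigma)$ and $\sigma\le2S$. It violates
\eqref{small}, so $h_k+\delta>\Delta$ or $\delta>C_0w/(2S)\gtrsim\Delta$. Under rule (C),
apply this to the last trial. Under rule (L), apply it to the first trial, and note that
$S=C_1$ and $\bar\delta_k\ge\sigma_{\min}\|s_k(\sigma_k)\|/(2C_1)$.

(iii) Part (i) and Lemma \ref{lem:defined} give $\bar\sigma_k\le2S$. Also
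$\sigma_{\min}\bar\delta_k^3\le6\bar q_k\le6\kappa_hh_k^{3/2}$. Hence
$\Delta\lesssim h_k+\bar\delta_k\lesssim h_k^{1/2}$.
\end{proof}

Split the iterations $k<K$ outside $\cA$ into three sets. The set $\cS_1$ contains those
with $\bar\sigma_k\le2S$. Of the others, $\cS_2$ contains those that satisfy alternative
(a) of Lemma \ref{lem:defined}, and $\cS_3$ contains the rest, which satisfy (b).

\begin{lemma}\label{lem:iterations}
Let $N=1/(\Delta^2w)$. Then
\[
K\lesssim N,\qquad\sum_{k\in\cS_2}\bar\sigma_k/S\lesssim N,\qquad
\log_2(\sigma_K/\sigma_0)\lesssim N.
\]
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:count} and \ref{lem:scale}(iii), the set $\cA$ contains
$O(\Delta^{-2})$ of the indices $k<K$, and $\Delta^{-2}\le N$.

For $k\in\cS_2$, Lemma \ref{lem:scale}(iii) gives
$\bar q_k\gtrsim\bar\sigma_k\Delta^3\gtrsim(\bar\sigma_k/S)/N$. By \eqref{sum}, the
second claim holds. In particular $|\cS_2|\lesssim N$.

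Under rule (L), $\cS_3$ is empty and $\sigma_K\le\sigma_{\max}$. Under rule (C), let
$\Phi_k=\log_2\max\{1,\sigma_k/S\}$, so that $\Phi_0=0$. By Step 6, $\Phi$ does not
increase on $\cA$ or $\cS_1$. It increases by at most $\bar\sigma_k/S$ on $\cS_2$, and it
decreases by one on $\cS_3$. Hence $|\cS_3|+\Phi_K\lesssim N$. Since
$S\lesssim1/\Delta$, the third claim follows.

It remains to treat $\cS_1$. We claim that
\begin{equation}\label{pair}
k,k+1\in\cS_1\quad\Longrightarrow\quad\bar q_k+\bar q_{k+1}\gtrsim\Delta^2w.
\end{equation}
Under rule (L), \eqref{switch}, \eqref{step1} and Lemma \ref{lem:scale}(ii) give
$\bar q_k\gtrsim h_k^{3/2}+\bar\delta_k^3\gtrsim\Delta^3=\Delta^2w$.

Under rule (C), suppose that $\bar q_k\le a\Delta^2w$, where $a>0$ is a small constant.
By \eqref{switch}, \eqref{step1}, \eqref{hy} and $\Delta\le w$,
\[
h_k+h_{k+1}\lesssim\bar q_k^{\,2/3}\le a^{2/3}\Delta w.
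\]
For $a$ small, Lemma \ref{lem:scale}(ii) then gives $\bar\delta_k\gtrsim\Delta$. The last
test in \eqref{test} gives $\chi_{k+1}\le7\bar q_k/\bar\delta_k\lesssim a\Delta w$. So we
can fix $a$ such that $\chi_{k+1}+h_{k+1}\le\Delta w$. The trial point $x_{k+1}$ is not
$\Delta$-critical, and therefore $\xi_{k+1}>w$. By \eqref{step1} and \eqref{step2},
\[
\bar q_{k+1}\ge\frac{(\bar\sigma_{k+1}\bar\delta_{k+1})^3}{6\bar\sigma_{k+1}^2}
\ge\frac{w^3}{24S^2}\gtrsim\Delta^2w.
\]
This proves \eqref{pair}.

Among the pairs $\{2i,2i+1\}\subset\{0,\dots,K-1\}$, only $O(N)$ contain an index outside
$\cS_1$. By \eqref{pair} and \eqref{sum}, only $O(N)$ lie in $\cS_1$. Thus $K\lesssim N$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:complexity}
Suppose that Assumptions A and \eqref{setting} hold, and let $0<\Delta\le\Delta_0$. Within
\[
\frac{C}{\Delta^2\,\omega(\Delta)}
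\]
evaluations, including those of rejected trials and of restoration, Algorithm 2.1 stops
at a point with $h=\chi=\xi=0$ or evaluates a trial point $y$ with
\[
\|P(y)g(y)\|+\|c(y)\|\le M\Delta\,\omega(\Delta),\qquad\xi(y)\le M\omega(\Delta).
\]
The constants $C$, $M$ and $\Delta_0$ do not depend on $\Delta$, $\omega$, $n$ or $m$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:iterations} there is a largest admissible $K$, and $K\lesssim N$. In
iteration $K$ the algorithm stops or meets a $\Delta$-critical trial point. We count
three kinds of evaluations.

\emph{Trials in iterations $k<K$.} Under rule (L), iteration $k$ has
$1+\log_2(\bar\sigma_k/\sigma_k)\lesssim\bar\sigma_k$ trials, and $S=C_1$. The total is
$O(K+\sum_{k\in\cS_2}\bar\sigma_k/S)=O(N)$.

Under rule (C), suppose first that Step 1 does not halve $\sigma$. Then there are
$1+\log_2(\bar\sigma_k/\sigma_k)\le2+\log_2(\sigma_{k+1}/\sigma_k)$ trials. If Step 1
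does halve $\sigma$, there are at most two trials, since one doubling returns to a weight
at which \eqref{switch} fails. As $\sigma_{k+1}\ge\sigma_k/2$, in both cases there are at
most $3+\log_2(\sigma_{k+1}/\sigma_k)$ trials. The total is at most
$3K+\log_2(\sigma_K/\sigma_0)\lesssim N$.

\emph{Restoration in iterations $k<K$.} By Lemma \ref{lem:scale}(iii), all $j\in\cF_K$
satisfy $h_j\ge\eta:=\Delta^2/C$. Restoration from $x_k$ ends at the latest when
$h(z_i)\le(1-\gamma_h)\eta$. By Lemma \ref{lem:GN} it takes
$O(1+\log(h_k/\eta))=O((h_k/\eta)^{1/2})$ evaluations. By Lemma \ref{lem:count} the total
is $O(1/\eta)=O(N)$.

\emph{Trials in iteration $K$.} Every trial before the first $\Delta$-critical one is
rejected. If its weight exceeds $S$, it is blocked, by Lemma \ref{lem:scale}(i). Lemma
\ref{lem:reject}(ii) and \eqref{step1} then give
$\eta\lesssim\delta^2\lesssim1/\sigma$. So all these weights are $O(\Delta^{-2})$, and
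there are $O(1+\log(1/\Delta))$ such trials.
\end{proof}

For example, suppose that the Hessians are Lipschitz and that
$\|H_k-W(x_k)\|\le L\zeta$ for some unknown $\zeta\in(0,1]$. Take
$\omega(r)=\max\{\zeta,r\}$ and $\Delta=\min\{(\epsilon/M)^{1/2},\epsilon/(M\zeta)\}$
with $\epsilon\le M\Delta_0^2$. Then rule (C) reaches $\chi+h\le\epsilon$ within
$O(\epsilon^{-3/2}+\zeta\epsilon^{-2})$ evaluations.

The order in Theorem \ref{thm:complexity} cannot be improved for any modulus. This follows
by rescaling the functions of Carmon, Duchi, Hinder and Sidford
\cite[Sections 3 and 4]{CDHS}, which have the following properties. There is an absolute
constant $\bar C$ such that, for every $T\ge1$ and every deterministic method that
receives all derivatives at its query points, there is a smooth function $F$ on a
Euclidean space with
\[
|F|\le\bar CT,\qquad\|\nabla F\|\le\bar C\sqrt T,\qquad
\|\nabla^2F\|\le\bar C,\qquad\|\nabla^3F\|\le\bar C,
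\]
and with $\|\nabla F\|>1$ at the first $T$ query points. (The first bound holds because
their function is a sum of $T$ uniformly bounded terms.)

\begin{proposition}\label{prop:lower}
Let $\omega$ be a modulus and $0<\Delta\le1$. For every deterministic method there is a
problem \eqref{problem} on which $\chi>\Delta\omega(\Delta)$ at the first
$\lfloor\Delta^{-2}\omega(\Delta)^{-1}\rfloor$ evaluated points. Its functions $f$ and $c$
satisfy the conditions in (A1), (A2) and (A4) on the whole space, with absolute constants.
\end{proposition}

\begin{proof}
Let $w=\omega(\Delta)$ and $T=\lfloor1/(\Delta^2w)\rfloor$. With one extra scalar variable
$v$, put $f(u,v)=\Delta^2wF(u/\Delta)$ and $c(u,v)=v$. A method for these problems induces
a method for $F$, and we choose $F$ as above. Then
$\chi=\Delta w\|\nabla F(u/\Delta)\|>\Delta w$ at the first $T$ points. The quantities
$|f|$, $\|g\|$ and $\|\nabla^2f\|$ are at most $\bar C$. At two points a distance $r$
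apart, the Hessians of $f$ differ by at most
$2\bar Cw\min\{1,r/\Delta\}\le2\bar C\omega(r)$.
\end{proof}

For $\Delta\le1/M$, apply the proposition with $M\Delta$ in place of $\Delta$. Since
$\omega(\Delta)\le\omega(M\Delta)\le M\omega(\Delta)$, finding a $\Delta$-critical point
takes more than $\lfloor M^{-3}\Delta^{-2}\omega(\Delta)^{-1}\rfloor$ evaluations in the
worst case.

Finally, we allow three independent tolerances
$\epsilon_g,\epsilon_H,\epsilon_c\in(0,\frac13]$. The following stopping procedure needs
no problem constants. Set $\tau=h_{\max}$ initially. Whenever a trial point $z_0$ has
$h\le\tau$, $\chi\le\epsilon_g/2$ and $\xi\le\epsilon_H/2$, make an \emph{attempt} by
running \eqref{GN} from $z_0$. At each $z_i$, $i\ge0$, check whether
\begin{equation}\label{attempt}
\chi(z_i)\le(1-2^{-i-1})\epsilon_g\quad\text{and}\quad
\xi(z_i)\le(1-2^{-i-1})\epsilon_H.
\end{equation}
If \eqref{attempt} fails, discard the attempt, halve $\tau$ and resume Algorithm 2.1. If
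it holds and $h(z_i)\le\epsilon_c$, return $z_i$. Assumptions A are understood to cover
these evaluations too.

\begin{corollary}\label{cor:holder}
Suppose that Assumptions A and \eqref{setting} hold with $\omega(r)=r^\nu$,
$0\le\nu\le1$. Then a point with $\chi\le\epsilon_g$, $\xi\le\epsilon_H$ and
$h\le\epsilon_c$ is returned after
\[
O\big(\epsilon_g^{-(2+\nu)/(1+\nu)}+\epsilon_H^{-(2+\nu)/\nu}
+\log\log(1/\epsilon_c)\big)
\]
evaluations, with a constant that may depend on $\nu$. For $\nu=0$, that is
$\omega\equiv1$, all terms in $\epsilon_H$ are omitted.
\end{corollary}

\begin{proof}
Constants may now depend on $\nu$. Let $\epsilon=\min\{\epsilon_g,\epsilon_H^{1/\nu}\}$.
Suppose that an attempt is discarded at $z_{i+1}$. Then the last step raised $\chi$ by
more than $2^{-i-2}\epsilon_g$, or $\xi$ by more than $2^{-i-2}\epsilon_H$. Its length is
$O(h(z_i))$, so $h(z_i)\ge C^{-i-1}\epsilon$. The doubly exponential bound in \eqref{GN1}
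now gives
\[
\tau\ge h(z_0)\ge a\,2^i\epsilon
\]
for a constant $a>0$. Thus $\tau$ never falls below $\min\{h_{\max},a\epsilon/2\}$, and an
attempt with $h(z_0)<a\epsilon$ is not discarded. There are $O(\log(1/\epsilon))$
discarded attempts, each with $O(\log(1/\epsilon))$ evaluations. An attempt that is not
discarded returns after $O(1+\log\log(1/\epsilon_c))$ evaluations, by \eqref{GN1}.

Take $\Delta=a'\min\{\epsilon_g^{1/(1+\nu)},\epsilon_H^{1/\nu}\}$ with a small constant
$a'>0$. Then $\Delta^{1+\nu}\le a'\epsilon$. So every $\Delta$-critical trial point starts
an attempt that is not discarded. Theorem \ref{thm:complexity} and
$\log^2(1/\epsilon)\lesssim\Delta^{-2}$ finish the proof.
\end{proof}

\section{Local convergence}\label{sec:local}

With exact Hessians the Maratos effect does not occur. As in \cite{Ulbrich}, this is due
to the use of a Lagrangian in the filter. In this section constants may also depend on
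the limit point.

\begin{theorem}\label{thm:local}
Suppose that Assumptions A hold with $\omega(0)=0$, under either rule. Let $x_*\in X$ be a
limit point of an infinite sequence of iterates, and let $W(x_*)$ be positive definite on
the null space of $A(x_*)$. Then $x_k\to x_*$. For all large $k$, the first trial point
becomes $x_{k+1}$, and
\[
\|x_{k+1}-x_*\|\le C\,\|x_k-x_*\|\,\omega(\|x_k-x_*\|).
\]
Convergence is thus Q-superlinear, and Q-quadratic if the Hessians are Lipschitz.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:global}, $x_*$ is a KKT point. The map
$(x,v)\mapsto(g(x)-A(x)^Tv,\,c(x))$ has a nonsingular Jacobian at $(x_*,\lambda(x_*))$.
Hence, in a ball around $x_*$,
\begin{equation}\label{eb}
\|x-x_*\|\lesssim\chi(x)+h(x)\lesssim\|x-x_*\|.
\end{equation}
Let $k$ be large and let $x_k$ lie in the concentric ball of half the radius. Then
$x_{k+1}$ lies in the full ball, since the steps tend to zero. By \eqref{eb} and Theorem
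\ref{thm:global} it lies in the smaller ball again. It follows that
$e_k:=\|x_k-x_*\|\to0$.

For large $k$ there is thus a fixed $a>0$ with $t^TH_kt\ge a\|t\|^2$ on the null space of
$A_k$. By \eqref{opt}, each $s=s_k(\sigma)$ satisfies
$\|b_k+P_kH_ks\|=\sigma\|s\|^2\le\|b_k\|-a\|s\|$. Using convexity of the norm under rule
(L), and \eqref{step1}, we find that every trial satisfies
\begin{equation}\label{loc}
\|b_k+P_kH_kt\|\le\|b_k\|-a\delta,\qquad\delta\lesssim\|b_k\|\lesssim e_k,\qquad
q\ge\tfrac12a\delta^2.
\end{equation}
In particular $h(y)\lesssim e_k^2$, so $h(y)\le h_{\max}$ for large $k$.

An inaccurate trial would satisfy $0<q\lesssim(h_k^{1/2}+\omega(\delta))\,q$, by
\eqref{inacc}, \eqref{switch} and \eqref{loc}. Hence there is none for large $k$. Lemma
\ref{lem:defined} gives $\bar\sigma_j\le2\sigma_*$ for large $j\in\cA$. For these $j$,
$\|b_j\|\lesssim\bar\delta_j\lesssim\bar q_j^{1/2}\lesssim h_j^{3/4}$, and so
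\begin{equation}\label{entry}
e_j\lesssim h_j^{3/4}.
\end{equation}

Next we show that the error cannot grow by more than a constant factor. If $x_{k+1}$ is a
trial point, then \eqref{chiy}, \eqref{loc} and \eqref{move} give, for a constant $C_2$,
\[
\chi_{k+1}\le\chi_k+C_2h_k-a\bar\delta_k+o(h_k+\bar\delta_k),\qquad
h_{k+1}=o(h_k+\bar\delta_k).
\]
If $x_{k+1}$ comes from restoration, Lemma \ref{lem:GN} gives
$\chi_{k+1}\le\chi_k+C_2h_k$ and $h_{k+1}=o(h_k)$. Therefore $\chi_k+(C_2+1)h_k$ is
eventually nonincreasing. By \eqref{eb}, $e_k\lesssim e_j$ whenever $k\ge j$ and $j$ is
large.

By \eqref{entry} there is consequently an index $k_1$ such that, for $j\in\cA$ with
$k_1\le j\le k$, every trial of iteration $k$ has
\[
h(y)\le Ch_j^{3/2}\le(1-\gamma_h)h_j.
\]
For the finitely many $j\in\cA$ below $k_1$, we have $h(y)\le(1-\gamma_h)h_j$ once $k$ is
large. So the filter tests in Steps 3 and 4 are passed. By \eqref{ly} and \eqref{loc},
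$\ell(y)-\ell_k\le Ch_k^2\le\kappa_hh_k^{3/2}$, so the other test in Step 4 is passed too.

Hence the first trial point becomes $x_{k+1}$ for all large $k$. Under rule (C), Step 6
then drives $\sigma_k$ to $\sigma_{\min}$. Under both rules the accepted step is
eventually $n_k+s_k(\sigma)$ with $\sigma\le\sigma_{\max}$. Now \eqref{hy} and
\eqref{chiy} give $\chi_{k+1}+h_{k+1}\lesssim e_k\,\omega(e_k)$, and \eqref{eb} completes
the proof.
\end{proof}

\section{Conclusion and discussion}\label{sec:conclusion}

A filter on the constraint violation and the Lagrangian gives a sequential ARC method the
evaluation complexity of unconstrained optimization, with no penalty parameter and no
second-order correction. With the line search (L), which needs one subproblem per
iteration, the KKT residual tends to zero, the complexity is optimal for Lipschitz
Hessians, and local convergence is fast. This settles, for a modification of LsFSARC, the
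two questions left open in \cite{Pei}. With the curvilinear search (C), the complexity is
optimal for every modulus of continuity at once.

The results have limits. They concern Algorithm 2.1, and we do not claim them for LsFSARC
as originally stated. The rank condition (A2) covers trial and restoration points with
$h\le h_{\max}$ as well as iterates. It takes the place of the assumption that restoration
succeeds, and it excludes infeasible stationary limit points. The cubic subproblems are
solved exactly, whereas \cite{Pei,DO} allow approximate solutions. Our lower bound concerns
the accuracy in \eqref{critical}, and not the separate terms in $\epsilon_H$ and
$\epsilon_c$ of Corollary \ref{cor:holder}. No numerical experiments are reported.

\end{document}
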